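\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx,natbib,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sing}{\rho_n^{\mathrm{sing}}}

\title{\bf The smallest exact truncation \\ of the Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slice samplers for Dirichlet process (DP)--based models target the exact posterior, but instantiate an unbounded number of components. The standard blocked Gibbs samplers use a fixed number of components, but miss the posterior even when that number equals the sample size $n$. We ask how many components are needed if the law of the weights may be chosen freely. We prove that the smallest truncation level reproducing the posterior of a DP with concentration $\alpha$ is
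\[
n+(2+o(1))\,\alpha\log\log n .
\]
More generally, total variation error at most $\varepsilon$ for all likelihoods and datasets requires, and is achieved with, $n+(2+o(1))\,\alpha\log\log N$ components as $N=\min(n,1/\varepsilon)\to\infty$. In particular, no choice of weights on $n+O(1)$ components has vanishing worst-case error. The smallest exact level is of order $n\log n$ under a Gamma prior on $\alpha$, and of order $n^{1+\sigma}$ for a Pitman--Yor process with discount $\sigma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Dirichlet process (DP) of \citet{ferguson} is the usual prior for mixtures, block models and other latent-component models with an unknown number of groups. It has infinitely many atoms, of which a sample of size $n$ uses at most $n$. Any algorithm that keeps the random measure in its state must decide how many atoms to store.

There are two established answers. Blocked Gibbs samplers fix a level $L$ and use truncated stick-breaking weights \citep{ij01} or symmetric Dirichlet weights \citep{iz02}. Their cost is known in advance, but their target is an approximation. Its error has been studied in depth \citep{ij02,campbell,nguyen}, including lower bounds for particular families of weights. These analyses compare marginal laws of the data, or average the posterior error over such laws. Slice and retrospective samplers \citep{walker,kalli,retro} instead instantiate a random number of atoms and are exact. The finite representations of \citet{mena25,mena26} are also exact. They give each observation its own unbounded truncation index, and the latter paper notes that sharing this index across the sample would in general change the model.

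\citet{fg} recently compared the two approaches with guarantees that hold for every likelihood and every dataset. They prove that a slice sampler instantiates $O_{\Prob}(\log n)$ components beyond the occupied ones, whatever the current partition, although no deterministic bound exists. They also point out that averaged truncation bounds do not protect a given dataset, since any level $L<n$ excludes some partitions altogether. Their comparison therefore includes a blocked sampler with $L=n$, denoted BGS--$n$, which excludes no partition and is nonetheless inexact.

This last entry raises a question. Is BGS--$n$ inexact because the usual weights are a poor choice, or because $n$ components are too few for $n$ observations? If they are too few, how many are enough? To our knowledge, the question has not been considered before.

In this work, we determine the smallest sufficient level, over all laws of the weights. It exceeds $n$ by $(2+o(1))\,\alpha\log\log n$. Hence, for large $n$, BGS--$n$ cannot be repaired, but very few spare components make a fixed truncation exact. The same theorem gives the optimal level for a worst-case posterior error $\varepsilon$, uniformly in $n$ and $\varepsilon$. The exact truncation that we construct also has $O_{\Prob}(\log n)$ empty components of positive weight given any partition. It thus satisfies the overhead bound of \citet{fg} together with a deterministic cap. Finally, we show that the answer changes in order of magnitude when $\alpha$ has a Gamma prior or the discount is positive.

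\section{Preliminaries on Dirichlet process and truncations}\label{sec:prelim}

We work with the class of models used by \citet{fg}, namely
\[
Y\mid \bm z_n\sim\mathcal L(\bm z_n),\qquad z_1,\dots,z_n\mid G\overset{\mathrm{iid}}{\sim}G,\qquad G\sim\mathrm{DP}(\alpha,P_0),
\]
where $\bm z_n=(z_1,\dots,z_n)$, the base measure $P_0$ is non-atomic and the likelihood $\mathcal L$ is arbitrary. The ties in $\bm z_n$ define a partition $\rho_n$ of $[n]=\{1,\dots,n\}$ into $H=H_n$ clusters of sizes $n_1,\dots,n_H$. We write $\sing$ for the partition into singletons, and $(x)_k=x(x+1)\cdots(x+k-1)$. The prior law of $\rho_n$ is the Ewens formula \citep{pitman}
\begin{equation}\label{eq:ewens}
\Pi_\infty(\rho_n)=\frac{W(\rho_n)}{(\alpha)_n},\qquad W(\rho_n)=\prod_{h=1}^H\alpha\,(n_h-1)!\,.
\end{equation}

\begin{definition}[Truncation]\label{def:trunc}
A \emph{truncation of level $L$} is a random probability measure $G_L=\sum_{k=1}^Lp_k\delta_{\phi_k}$, where the atoms $\phi_k$ are iid from $P_0$ and independent of the random probability vector $p=(p_1,\dots,p_L)$. The law of $p$ is arbitrary and may depend on $n$ and $\alpha$. Zero weights are allowed.
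\end{definition}

The definition covers both standard truncations, as well as any mixture of finite mixtures with at most $L$ components. When $G_L$ replaces $G$, the prior law of the partition becomes
\begin{equation}\label{eq:eppf}
\Pi_L(\rho_n)=\E\,S_{\rho_n}(p),\qquad S_{\rho_n}(w)=\sum_{k_1,\dots,k_H\ \mathrm{distinct}}\ \prod_{h=1}^Hw_{k_h}^{n_h}.
\end{equation}
Under both priors, the cluster values are iid from $P_0$ given $\rho_n$. The two models therefore share the marginal likelihood $\mathcal M(\rho_n)$ of the data given the partition, and their posteriors for $\rho_n$ are proportional to $\mathcal M\Pi_\infty$ and $\mathcal M\Pi_L$. We consider datasets with $0<\mathcal M(\rho_n)<\infty$ for all $\rho_n$. In a Normal mixture with fixed variance, every dataset has this property.

\begin{definition}[Worst-case accuracy]\label{def:acc}
A truncation is \emph{$\varepsilon$-accurate} if, for every likelihood and dataset, the two posteriors of $\rho_n$ are within total variation distance $\varepsilon$. It is \emph{exact} if it is $0$-accurate. We denote by $L_n(\varepsilon)$ the smallest level of an $\varepsilon$-accurate truncation.
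\end{definition}

The posteriors of $\bm z_n$ are at the same distance as those of $\rho_n$. Exactness does not extend to $G$ itself, but predictions for $k$ further observations are covered by replacing $n$ with $n+k$. All proofs are in Appendix~\ref{app:proofs}.

\section{Sharp bounds for the truncation level}\label{sec:main}

We first remove the data from the problem. Worst-case posterior accuracy amounts to uniform relative accuracy of the prior.

\begin{proposition}[Posterior accuracy is relative prior accuracy]\label{prop:ratio}
Let $\psi=\Pi_L/\Pi_\infty$.
\begin{enumerate}
\item[(i)] If $\min\psi\ge(1-\varepsilon)\max\psi$, the truncation is $\varepsilon$-accurate.
\item[(ii)] If the truncation is $\varepsilon$-accurate and $\varepsilon\le1/4$, then $|\psi(\rho_n)-1|\le8\varepsilon$ for every $\rho_n$.
\item[(iii)] If the two posteriors agree for a single dataset, the truncation is exact.
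\end{enumerate}
\end{proposition}

By \eqref{eq:eppf}, finding $L_n(\varepsilon)$ is then a moment problem on the simplex, with one constraint for each integer partition of $n$. Our main result solves it asymptotically.

\begin{theorem}[Optimal truncation level]\label{thm:main}
For every $\alpha>0$ there are constants $C_\alpha,N_\alpha$ with the following property. Let $n\ge1$ and $\varepsilon\ge0$ satisfy $N:=\min(n,1/\varepsilon)\ge N_\alpha$, and put $\lambda=\log\log N$. Then
\[
\bigl|L_n(\varepsilon)-n-2\alpha\lambda\bigr|\le C_\alpha\,\lambda^{1/3}\log\lambda .
\]
In particular, the smallest exact level is $L_n(0)=n+(2+o(1))\,\alpha\log\log n$.
\end{theorem}

Intuitively, the formula arises in three steps. First, given that almost all observations are distinct, the occupied weights multiplied by $n$ must imitate the exponential distribution. Sampling noise and the tolerance $\varepsilon$ hide all but roughly the first $\log N$ moments. Second, a distribution that shares $m$ moments with the exponential has mean reciprocal at least about $\log m$. The mean reciprocal governs the number of empty components, which therefore fluctuates at least like a Poisson variable of mean $\Lambda\approx\alpha\log\log N$. Third, reproducing \eqref{eq:ewens} with such fluctuations under a hard ceiling takes about $2\Lambda$ spare components.

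The second step is related to moment bounds for the number of unseen classes \citep{harris,mao}. The factor $2$ in the third corresponds to the critical radius $1/2$ for approximation on discs by weighted polynomials $e^{-kz}P_k(z)$, due to \citet{pv97,pv98}. We prove directly the quantitative versions that we need. The construction uses finitely many unnormalized jumps, as in \citet{argiento}, but obtains them from Gauss quadrature rules of several orders instead of a threshold.

Theorem~\ref{thm:main} answers the question about BGS--$n$, and the answer is unchanged by any bounded number of additional components.

\begin{corollary}[No choice of weights repairs BGS--$n$]\label{cor:bgs}
For every $\alpha>0$ and every integer $D\ge0$ there are $\varepsilon_0>0$ and $n_0$ such that, for $n\ge n_0$, no truncation of level $n+D$ is $\varepsilon_0$-accurate, and none reproduces the DP posterior on any dataset. Conversely, if $D_n\to\infty$, there are $\varepsilon_n$-accurate truncations of level $n+D_n$ with $\varepsilon_n\to0$.
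\end{corollary}

A level above $n$ does not mean that more than $n$ components are used at each iteration, since components of weight zero need not be instantiated. Let $K_n$ be the number of nonzero weights.

\begin{proposition}[Logarithmic overhead under the optimal cap]\label{prop:overhead}
For all large $n$ there is an exact truncation such that $K_n\le n+(2+o(1))\,\alpha\log\log n$ surely and, for all $t\ge0$,
\[
\Prob(K_n-H_n\ge t\mid\rho_n)\le4\,\Prob(Z\ge t),\qquad\forall\rho_n,
\]
where $Z\sim\mathrm{Poisson}((1+2\alpha)\log n)$.
\end{proposition}

The weights are independent of the data given $\rho_n$. Hence $K_n-H_n=O_{\Prob}(\log n)$, for any dataset, at every iteration of a Gibbs sampler that alternates between $G_L$ and $\bm z_n$.

We close this section with two common extensions of the model. For these, we call a truncation exact if $\Pi_L$ equals the prior law of $\rho_n$ in the extended model, so that the posteriors of $\bm z_n$ again coincide.

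\begin{theorem}[Random concentration and positive discount]\label{thm:ext}
With all hyperparameters fixed, the smallest level of an exact truncation is
\begin{enumerate}
\item[(i)] $\Theta(n\log n)$ for the DP with $\alpha\sim\mathrm{Gamma}(a_0,b_0)$ integrated out;
\item[(ii)] $\Theta(n^{1+\sigma})$ for the Pitman--Yor process with discount $\sigma\in(0,1)$ and strength $\alpha>-\sigma$.
\end{enumerate}
\end{theorem}

\section{Comparison with standard truncations and slice samplers}\label{sec:comp}

Theorem~\ref{thm:main} gives a benchmark for the truncations in current use. For a fixed tolerance the optimal level is $n+O(1)$, and neither of them attains it.

\begin{proposition}[Standard truncations are suboptimal]\label{prop:standard}
For $n\ge2$, neither the $\mathrm{Dirichlet}(\alpha/L,\dots,\alpha/L)$ weights nor the stick-breaking weights with last fraction set to one are exact at any level. To be $1/16$-accurate, the former require $L\ge n(n-1)/(2\log2)$, and the latter require $L\ge n+\alpha\log n-O(\sqrt{\log n})$.
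\end{proposition}

\begin{table}[h!]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{l|c|c|c|c}
\toprule
& Symmetric Dirichlet & Stick-breaking & Slice & Optimal truncation\\
\midrule
Worst-case error $\le1/16$ & $\Omega(n^2)$ & $n+\Omega(\log n)$ & unbounded & $n+O(1)$\\
Exact posterior & impossible & impossible & unbounded & $n+(2+o(1))\,\alpha\log\log n$\\
\bottomrule
\end{tabular}}
\caption{Largest number of components that each method may have to instantiate in order to meet the stated guarantee, for fixed $\alpha$.}
\label{tab:comp}
\end{table}

Table~\ref{tab:comp} summarizes the comparison. In a mixture model, the allocations are conditionally independent given $G_L$, and updating them takes $nK_n$ likelihood evaluations. For the truncation of Proposition~\ref{prop:overhead}, this is $O_{\Prob}(n(H_n+\log n))$, the bound obtained by \citet{fg} for the slice sampler, and it never exceeds $(1+o(1))n^2$. This count leaves out the cost of drawing the weights, whose law is less convenient than a Dirichlet distribution.

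\section{Conclusion}\label{sec:conclusion}

A DP--based model for $n$ observations coincides with a finite model having about $n+2\alpha\log\log n$ components, and the constant $2\alpha$ cannot be lowered. The inexactness of BGS--$n$ is therefore unavoidable, while the unbounded number of components in slice samplers is not required for exactness. Moreover, to leading order, exactness needs no more spare components than a worst-case error of $1/n$.

Our results are asymptotic, and we have not optimized the threshold $N_\alpha$. They concern the number of components, and we make no claim about mixing or running times. For $\varepsilon>0$, the lower bound takes the worst case over all likelihoods, so a particular kernel may need fewer components. For $\varepsilon=0$, it applies to each dataset separately, by Proposition~\ref{prop:ratio}(iii). The sharp constants in Theorem~\ref{thm:ext} and the corresponding levels for hierarchical processes remain open.

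\newpage
\appendix
\section{Proofs}\label{app:proofs}

Implicit constants depend only on the fixed hyperparameters. We write $\ell_m=\sum_{i=1}^m1/i$, and $(Z_t)_{t\ge0}$ is a unit-rate Poisson process, with $Z_\infty=\infty$. For a polynomial or Laurent series, $\|\cdot\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative.

\subsection{Proof of Proposition~\ref{prop:ratio}}

The ratio of the truncated posterior to the DP posterior is $\psi$ divided by its mean under the DP posterior. In case (i), this ratio is at least $1-\varepsilon$ everywhere, which bounds the total variation distance by $\varepsilon$. In case (iii), $\psi$ is constant, hence equal to $1$.

For (ii), every positive function $\mathcal M$ occurs up to a constant factor: take a binary observation with success probability proportional to $\mathcal M(\rho_n)$. If $\psi$ is not constant, let the DP posterior approach the uniform law on a maximizer and a minimizer of $\psi$. In the limit,
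\[
\frac{\max\psi}{\max\psi+\min\psi}-\frac12\le\varepsilon,\qquad\text{that is,}\qquad\min\psi\ge\frac{1-2\varepsilon}{1+2\varepsilon}\max\psi .
\]
The claim follows because $\min\psi\le1\le\max\psi$ and $\varepsilon\le1/4$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] The $m$-point Gauss rule $\tau_{m,\kappa}$ of the $\mathrm{Gamma}(\kappa,1)$ law is a probability measure on the $m$ positive zeros of $Q_{m,\kappa}(x)=\sum_{i=0}^m\binom mi(-x)^i/(\kappa)_i$. For integers $b\ge0$, it satisfies $\int x^b\,\dd\tau_{m,\kappa}\le(\kappa)_b$, with equality for $b\le2m-1$ \citep{szego}. The inequality comes from the Gauss remainder formula, since $x^b$ has nonnegative derivatives. The nodes are the eigenvalues of the Jacobi matrix with diagonal $2k+\kappa$ and off-diagonal $\sqrt{k(k+\kappa-1)}$, $k<m$. By Gershgorin's theorem they are at most $4m+2\kappa$.
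\item[(F2)] The Laguerre polynomials $Q_k=Q_{k,1}$ are orthonormal for $e^{-x}\dd x$, and $|Q_k(x)|\le e^{x/2}$ for $x\ge0$ \citep[(7.21.3)]{szego}.
\item[(F3)] Suppose that a linear functional on real polynomials of degree at most $2n-1$ is strictly positive on $q^2$ and on $xq^2$ for all $q\ne0$ of degree less than $n$. Then it is integration against a finitely supported positive measure on $[0,\infty)$ \citep{curto}.
\end{enumerate}

We begin with four lemmas.

\begin{lemma}\label{lem:recip}
For $\sigma\in[0,1)$,
\[
\int x^{-1}\,\dd\tau_{m,1-\sigma}=\int_0^1\frac{1-(1-t)^m}{t^{1+\sigma}}\,\dd t .
\]
This equals $\ell_m$ if $\sigma=0$, and is $O(m^\sigma)$ if $\sigma>0$. Moreover, $\int_0^\infty x^{-1}(1-Q_m(x))e^{-x}\dd x=\ell_m$.
\end{lemma}
\begin{proof}
At the nodes, $1/x$ equals the polynomial $(1-Q_{m,1-\sigma}(x))/x$, which the rule integrates exactly. Its Gamma integral is $\sum_{i=1}^m\binom mi(-1)^{i-1}/(i-\sigma)$, and the binomial theorem identifies this sum with the right-hand side. The bound follows from $1-(1-t)^m\le\min(1,mt)$.
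\end{proof}

The next lemma bounds the degree of a fast decreasing polynomial; see \citet{totik} for the general theory.

\begin{lemma}\label{lem:degree}
Let $\Lambda,A\ge1$. If a polynomial $P$ of degree at most $D$ satisfies $P(1)\ne0$ and $|P(e^{\ii\theta})|\le A\,|P(1)|\,e^{-\Lambda(1-\cos\theta)}$ for all $\theta$, then $D\ge2\Lambda-4\Lambda^{1/3}(1+\log A)$.
\end{lemma}
\begin{proof}
Assume $P(1)=1$. By the maximum principle, both $P(z)e^{\Lambda(1-z)}$ and $z^DP(1/z)e^{\Lambda(1-z)}$ are bounded by $A$ on the unit disc. Hence, for $\zeta=t+\ii\theta$,
\[
\log|P(e^\zeta)|\le\log A+D\max(t,0)+\Lambda\bigl(e^{-|t|}\cos\theta-1\bigr).
\]
Taylor's formula for the exponential at $-|t|+\ii\theta$ gives $e^{-|t|}\cos\theta-1\le-|t|+(t^2-\theta^2)/2+|\zeta|^3/6$. The function $\log|P(e^\zeta)|$ is subharmonic and vanishes at $0$. Averaging over the circle $|\zeta|=\Lambda^{-1/3}$ therefore yields
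\[
0\le\log A+\frac{D-2\Lambda}{\pi\Lambda^{1/3}}+\frac16 .\qedhere
\]
\end{proof}

In the opposite direction, we use a finite-section Wiener--Hopf argument in the spirit of \citet{baxter}. Put
\[
D(\Lambda)=\bigl\lceil2\Lambda+2\Lambda^{1/3}\log\Lambda\bigr\rceil .
\]

\begin{lemma}\label{lem:approx}
There is $\Lambda_0\ge1$ such that, for $\Lambda\ge\Lambda_0$, some real polynomial $P$ of degree at most $D=D(\Lambda)$ makes $f(z)=e^{-\Lambda z}P(z)$ satisfy $f(1)=1$ and $\|f-1\|\le1/2$.
\end{lemma}
\begin{proof}
Let $\omega(z)=e^{\Lambda(z-1/z)}=\sum_{k\in\mathbb Z}\omega_kz^k$. Since $1/\omega(z)=\omega(1/z)=\omega(-z)$, we have $|\omega_{-k}|=|\omega_k|$, and the coefficients of $1/\omega$ have these same moduli. Cauchy's estimate on $|z|=e^t$ gives $|\omega_k|\le e^{2\Lambda\sinh t-kt}$. For $t=\Lambda^{-1/3}$ we have $2\Lambda\sinh t\le2\Lambda t+1$, so
\[
\eta:=\sum_{k>D}|\omega_k|\le t^{-1}e^{1-(D-2\Lambda)t}\le e\,\Lambda^{-5/3}.
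\]
Also $\sum_k\omega_k^2=1$, because $|\omega|=1$ on the unit circle. Thus $\|1/\omega\|\le\sqrt{2D+1}+2\eta=O(\Lambda^{1/2})$.

Let $[\,\cdot\,]_{>D}$, $[\,\cdot\,]_{<0}$ and $[\,\cdot\,]_{\ge0}$ retain the indicated powers of $z$. On real series of finite norm containing only powers above $D$, define
\[
Ty=\bigl[\omega\,[y/\omega]_{<0}\bigr]_{>D}.
\]
Each of the two products involves only coefficients of $\omega^{\pm1}$ with $|k|>D$, so $T$ has norm at most $\eta^2$. For large $\Lambda$, the equation $y-Ty=[\omega]_{>D}$ therefore has a solution with $\|y\|\le2\eta$.

Put $h=[y/\omega]_{\ge0}$. Then $\|h\|=O(\Lambda^{-7/6})$ and $[\omega h]_{>D}=y-Ty=[\omega]_{>D}$. So $\omega(1-h)$ contains no power above $D$. The same holds for $e^{\Lambda/z}\omega(1-h)=e^{\Lambda z}(1-h)$, which contains no negative power either. It is thus a polynomial of degree at most $D$, and we take $f=(1-h)/(1-h(1))$.
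\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\Lambda\ge\Lambda_0$, $D=D(\Lambda)$ and $M\in[60\Lambda,\infty]$. There are numbers $a_i\in[0,2]$ such that
\[
\sum_{i\ge0}a_i\,\Prob(Z_\Lambda=D+j-i)=\Prob(Z_M>j)\qquad\text{for all integers }j\ge0 .
\]
\end{lemma}
\begin{proof}
Take $P$ and $f=\sum_lf_lz^l$ from Lemma~\ref{lem:approx}, and let $\gamma_i=f_0+\dots+f_i\in[1/2,3/2]$. The sum $\sum_i\gamma_i\Prob(Z_\Lambda=D+j-i)$ is the coefficient of $z^{D+j}$ in
\[
e^{\Lambda(z-1)}\frac{f(z)}{1-z}=e^{-\Lambda}\frac{P(z)}{1-z},
\]
which is $e^{-\Lambda}P(1)=1$. This settles the case $M=\infty$.

For finite $M$, put $M'=M-\Lambda$ and $a_i=\gamma_i-\Prob(Z_{M'}\le i-D)$. The identity follows by convolving Poisson laws, and it remains to check that $a_i\ge0$. If $i-D\le M'/2$, Chebyshev's inequality gives $\Prob(Z_{M'}\le i-D)\le4/M'\le1/2\le\gamma_i$. Suppose instead that $i-D>M'/2$. Since $M'/\Lambda\ge e^4$, we have $(M'/\Lambda)^l\ge e^{2M'}\ge2e^{\Lambda+M'}$ for every $l>i-D$. Using $\|P\|\le e^\Lambda\|f\|\le2e^\Lambda$, we obtain
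\[
1-\gamma_i\le\sum_{l>i}|f_l|\le2e^\Lambda\sum_{l>i-D}\frac{\Lambda^l}{l!}\le\Prob(Z_{M'}>i-D),
\]
which is the required inequality.
\end{proof}

We can now prove the two halves of the theorem. In both, $N$ is large and all estimates are uniform in $n\ge N$.

\begin{proof}[Proof of the lower bound]
Consider an $\varepsilon$-accurate truncation of level $L=n+D$. Since $\varepsilon\le1/N$, Proposition~\ref{prop:ratio}(ii) shows that every event determined by $\rho_n$ has its DP probability up to a factor $1+O(1/N)$. In particular $D\ge0$, and we may assume $D\le2\alpha\lambda$. Set
\[
m=\Bigl\lfloor\frac{\log N}{\lambda^2}\Bigr\rfloor,\quad r=n-4m,\quad\beta=1-\frac1\lambda,\quad R=\frac{n(n+\alpha-1)}{\alpha\beta},\quad\Lambda=\beta\,\frac{r^2}{R}\,(\ell_m-5).
\]
Then $r^2/R=\alpha+O(1/\lambda)$ and $\Lambda=\alpha\lambda+O(\log\lambda)$. Also $e^{2\Lambda}=N^{o(1)}$, and $(Cm)^{Cm}=N^{o(1)}$ for every constant $C$.

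\medskip\noindent\emph{Step 1: a test polynomial.} Define
\[
g(x)=\frac{1-Q_m(x)^2}{x}-\frac4m\Bigl(\sum_{k=0}^{m-1}Q_k(x)\Bigr)^2 .
\]
This polynomial has degree less than $2m$, and $\|g\|=e^{O(m)}$ because $\|Q_k\|\le2^k$. Since $Q_k(0)=1$ and $Q_m'(0)=-m$, we have $g(0)=-2m$. Consequently,
\begin{equation}\label{eq:g}
g(x)\le1/x\quad\text{for }x>0,\qquad g(x)\le0\quad\text{for }0\le x\le N^{-1/2}.
\end{equation}
The first term of $g$ is $u(1+Q_m)$, where $u=(1-Q_m)/x$ has degree $m-1$ and is thus orthogonal to $Q_m$. By (F2) and Lemma~\ref{lem:recip}, $\int_0^\infty g(x)e^{-x}\dd x=\ell_m-4$. Write $\bar g=g-(\ell_m-4)$.

\medskip\noindent\emph{Step 2: many weights are small.} Let $\mathcal A$ be the event that $z_1,\dots,z_r$ are distinct. Let $q_i$ be the weight of the atom $z_i$, and $x_i=rq_i$. For $b+c\le4m$, the moment $\E[q_1^bq_2^c\mid\mathcal A]$ is the conditional probability that the next $b$ draws equal $z_1$ and the following $c$ equal $z_2$. Under the DP this probability is $b!\,c!/(r+\alpha)_{b+c}$. Under the truncation, therefore,
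\[
\E[x_1^bx_2^c\mid\mathcal A]=b!\,c!\,\bigl(1+O(m^2/N)\bigr).
\]
Expand $\bar g$ in monomials and use $\int_0^\infty\bar g(x)e^{-x}\dd x=0$. Since $\|\bar g\|^2(4m)!=N^{o(1)}$, we get
\[
\bigl|\E[\bar g(x_1)\bar g(x_2)\mid\mathcal A]\bigr|\le N^{-1+o(1)},\qquad\E[\bar g(x_1)^2\mid\mathcal A]\le N^{o(1)}.
\]
By exchangeability, $r^{-1}\sum_{i\le r}\bar g(x_i)$ has conditional second moment at most $N^{-1+o(1)}$. Hence $\sum_{i\le r}g(x_i)\ge r(\ell_m-5)$ with conditional probability at least $1-N^{-1+o(1)}$.

Let $v(y)=y/(1+y)^2$ and $V(p)=\sum_{k=1}^Lv(Rp_k)$. We claim that $v(Rq_i)\ge\beta(r/R)\,g(x_i)$. For $x_i\le N^{-1/2}$ this is immediate from \eqref{eq:g}. Otherwise $Rq_i$ is at least of order $\sqrt N$, so $v(Rq_i)\ge\beta/(Rq_i)=\beta r/(Rx_i)$, and \eqref{eq:g} applies again. On $\mathcal A$ the $q_i$ belong to distinct atoms, so summing the claim shows that $\mathcal B=\{V(p)<\Lambda\}$ satisfies $\Prob(\mathcal B\mid\mathcal A)\le N^{-1+o(1)}$.

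Let $e_k=e_k(p)$ be the elementary symmetric polynomials of $p$. Given $p$, the first $k$ draws are distinct with probability $k!\,e_k$. The last bound can thus be written as
\begin{equation}\label{eq:bad}
\E[e_r\mathbf 1_{\mathcal B}]\le N^{-1+o(1)}\,\E e_r .
\end{equation}

\medskip\noindent\emph{Step 3: a polynomial of degree $D$.} Put $t_k=R^k\,\E e_k$, with $t_k=0$ for $k<0$, and
\[
F(z)=\E\prod_{k=1}^L(z+Rp_k)=\sum_{k=0}^Lt_kz^{L-k}.
\]
For $0\le k\le n$ we have $t_k=(1+O(1/N))\,(\alpha R)^k/(k!\,(\alpha)_k)$. Hence, for $0\le j\le n$,
\[
\frac{t_{n-j}}{t_n}=\bigl(1+O(1/N)\bigr)\,\beta^j\prod_{i=0}^{j-1}\Bigl(1-\frac in\Bigr)\Bigl(1-\frac i{n+\alpha-1}\Bigr).
\]
It follows that, for all $j\ge0$,
\begin{equation}\label{eq:geom}
t_{n-j}\le2t_n\beta^j,\qquad t_{n-j}=t_n\beta^j\bigl(1+O((1+j^2)/N)\bigr).
\end{equation}
Define $P(z)=(1-\beta z)\sum_{k=n+1}^Lt_kz^{L-k}+t_nz^D$, which has degree at most $D$. Summing \eqref{eq:geom} over $j$ and using $t_n\le F(1)$ gives
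\begin{equation}\label{eq:PF}
|P(z)-(1-\beta z)F(z)|=O(\lambda^3/N)\,F(1)\qquad\text{for }|z|=1 .
\end{equation}

\medskip\noindent\emph{Step 4: this polynomial decreases fast.} We first show that
\begin{equation}\label{eq:badF}
\E\Bigl[\mathbf 1_{\mathcal B}\prod_{k=1}^L(1+Rp_k)\Bigr]=\sum_{k=0}^LR^k\,\E[e_k\mathbf 1_{\mathcal B}]=o(e^{-2\Lambda})\,F(1).
\end{equation}
By \eqref{eq:geom}, the terms with $k<r$ sum to at most $2t_n\lambda e^{-4m/\lambda}$. This is small enough because $m/\lambda\sim e^\lambda/\lambda^3$. For the other terms, Newton's inequalities and $e_1=1$ give
\[
e_{k+1}\le\frac{L-k}{(k+1)L}\,e_k .
\]
Since $L-r\le5m$ and $R/r^2=O(1)$, we get $Re_{k+1}\le Cm\,e_k$ for $r\le k<L$ and some constant $C\ge1$. By \eqref{eq:bad}, the terms with $k\ge r$ therefore sum to at most $(5m+1)(Cm)^{5m}N^{-1+o(1)}t_r\le N^{-1+o(1)}F(1)$. This proves \eqref{eq:badF}.

For $y\ge0$, the identity $|e^{\ii\theta}+y|^2=(1+y)^2-2y(1-\cos\theta)$ gives $|e^{\ii\theta}+y|\le(1+y)e^{-v(y)(1-\cos\theta)}$. Multiplying over $y=Rp_k$ and splitting the expectation on $\mathcal B$, we find
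\[
|F(e^{\ii\theta})|\le\bigl(e^{-\Lambda(1-\cos\theta)}+o(e^{-2\Lambda})\bigr)F(1).
\]
Together with \eqref{eq:PF}, this yields
\[
|P(e^{\ii\theta})|\le3F(1)\,e^{-\Lambda(1-\cos\theta)},\qquad P(1)\ge\frac{F(1)}{2\lambda}.
\]
Lemma~\ref{lem:degree} with $A=6\lambda$ now gives $D\ge2\alpha\lambda-O(\lambda^{1/3}\log\lambda)$.
\end{proof}

\begin{proof}[Proof of the upper bound]
\emph{Step 1: unnormalized weights.} For a signed measure $\Theta$ on the disjoint union of the orthants $[0,\infty)^K$, $1\le K\le L$, write $\Theta(\rho_n)=\int S_{\rho_n}\dd\Theta$. Suppose that $\Theta$ is positive and that these numbers are finite and not all zero. Draw $w$ from the law proportional to $(\sum_kw_k)^n\,\Theta(\dd w)$, divide it by its sum, and pad it with zeros to length $L$. Since $S_{\rho_n}$ is homogeneous of degree $n$ and $\sum_{\rho_n}S_{\rho_n}(w)=(\sum_kw_k)^n$, this gives a truncation of level $L$ with $\Pi_L(\rho_n)\propto\Theta(\rho_n)$. By Proposition~\ref{prop:ratio}(i), it suffices to find a positive $\Theta$ with
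\begin{equation}\label{eq:goal}
(1-\varepsilon)W(\rho_n)\le\Theta(\rho_n)\le W(\rho_n)\qquad\text{for all }\rho_n .
\end{equation}

For a finitely supported signed measure $\mu$ on $[0,\infty)$, write $\mu[b]=\int x^b\dd\mu$, so that $\mu[0]$ is its total mass, and let $\mu^{(K)}=\mu^{\otimes K}/K!$. Then
\begin{equation}\label{eq:product}
\mu^{(K)}(\rho_n)=\frac{\mu[0]^{K-H}}{(K-H)!}\prod_{h=1}^H\mu[n_h]\quad\text{if }K\ge H,
\end{equation}
and $\mu^{(K)}(\rho_n)=0$ otherwise. Adding mass at $0$ to $\mu$ changes only $\mu[0]$.

Let $\nu_k(\dd x)=\alpha x^{-1}\tau_{k,1}(\dd x)$. By Lemma~\ref{lem:recip}, $\nu_k[0]=\alpha\ell_k$. By (F1), $0\le\nu_k[b]\le\alpha(b-1)!$ for $b\ge1$, with equality for $b\le2k$. Throughout, $j=n-H$. All clusters have size at most $j+1$, so
\begin{equation}\label{eq:depth}
0\le\prod_h\nu_k[n_h]\le W(\rho_n),\qquad\text{with equality on the right if }j<2k .
\end{equation}

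\medskip\noindent\emph{Step 2: the part that uses more than $n$ components.} Set
\[
M=(1+2\alpha)\log N,\qquad m=\lceil30M\rceil,\qquad\Lambda=\alpha\ell_m,\qquad L=n+D(\Lambda).
\]
Since $\Lambda=\alpha\lambda+O(1)$, the level $L$ satisfies the claimed bound. Take $(a_i)$ from Lemma~\ref{lem:poisson} and define the positive measure $\Theta_1=e^{-\Lambda}\sum_{K=1}^La_{L-K}\,\nu_m^{(K)}$. By \eqref{eq:product},
\begin{equation}\label{eq:theta1}
\Theta_1(\rho_n)=\Prob(Z_M>j)\prod_h\nu_m[n_h].
\end{equation}
The rest of $\Theta$ will use at most $n$ components.

\medskip\noindent\emph{Step 3: the case $\varepsilon>1/n$.} Here $N=1/\varepsilon$. For $l\ge0$, let $\mu_l$ be $\nu_{m+l}$ with mass added at $0$ so that $\mu_l[0]=M+l$. This is possible because $\alpha\ell_{m+l}\le\Lambda+\alpha l/m\le M+l$. Define
\[
\Theta=\Theta_1+\sum_{l\ge0}e^{-(M+l)}\sum_{K=1}^n\Prob(Z_1>n-K)\,\mu_l^{(K)} .
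\]
By \eqref{eq:product}, \eqref{eq:theta1} and independence of Poisson increments,
\[
\Theta(\rho_n)=\Prob(Z_M>j)\prod_h\nu_m[n_h]+\sum_{l\ge0}\Prob(Z_{M+l}\le j<Z_{M+l+1})\prod_h\nu_{m+l}[n_h].
\]
The probabilities sum to one, so \eqref{eq:depth} gives $\Theta(\rho_n)\le W(\rho_n)$, with equality if $j<2m$. If $j\ge2m$, only the first product and those with $l\le j/2-m$ can differ from $W(\rho_n)$. By Chernoff's bound, their total probability is at most
\[
\Prob(Z_{M+j/2-m+1}>j)\le\Prob(Z_{j/2}>j)\le(e/4)^{j/2}\le(e/4)^m\le1/N=\varepsilon .
\]
This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: a dominating measure.} From now on $\varepsilon\le1/n$, so $N=n$, and we construct an exact truncation. Put $B=n^3e^{4m}$. Let $q$ be a real polynomial of degree less than $n$ with $\int_0^\infty q^2e^{-x}\dd x=1$. By (F1),
\[
\int xq^2\,\dd\nu_n=\alpha,\qquad\int q^2\,\dd\nu_n\ge\frac{\alpha}{4n+2}.
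\]
Expanding $q$ in Laguerre polynomials, (F2) and the Cauchy--Schwarz inequality give $q^2\le ne^{4m+2}$ on the support of $\nu_m$. Both $\int q^2\dd\nu_m$ and $\int xq^2\dd\nu_m$ are thus at most $\alpha\ell_mne^{4m+2}$. For large $n$, integration against $\nu_n-\nu_m/B$ therefore satisfies the hypothesis of (F3). Let $\nu'$ be the resulting positive measure, and define
\[
\nu=\nu'+\nu_m/B+(M-\alpha\ell_n)\delta_0,\qquad\xi=\nu_m+(M-\Lambda)\delta_0-\nu .
\]
Then $\nu[0]=M$, and $\nu[b]=\alpha(b-1)!$ for $1\le b\le n$. For large $n$ we have $2m\le n$, $M-\alpha\ell_n\ge1$ and $B\ge M$. Hence $\nu_m+(M-\Lambda)\delta_0\le B\nu$, and
\begin{equation}\label{eq:xi}
\xi[b]=0\quad\text{for }0\le b\le2m,\qquad|\xi|\le B\nu .
\end{equation}

\medskip\noindent\emph{Step 5: cancelling the error.} Let $\Theta_2=e^{-M}\sum_{K=1}^n\nu^{(K)}$, so that $\Theta_2(\rho_n)=\Prob(Z_M\le j)\,W(\rho_n)$. We write the error of $\Theta_1+\Theta_2$ as a signed measure dominated by $\Theta_2$, and then subtract it.

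Let $U_r(\rho_n)$ be the coefficient of $t^r$ in $\prod_h(\nu[n_h]+t\,\xi[n_h])$. Then $U_0=W$ and $\sum_{r\ge0}U_r(\rho_n)=\prod_h\nu_m[n_h]$. By \eqref{eq:xi}, $U_r(\rho_n)$ vanishes unless at least $r$ clusters have size above $2m$. As $j=\sum_h(n_h-1)$,
\begin{equation}\label{eq:U}
U_r(\rho_n)=0\qquad\text{if }j<2mr .
\end{equation}
For $K\le n$, let the signed measure $\Xi_{K,r}$ be the coefficient of $t^r$ in $(\nu+t\xi)^{(K)}$. By \eqref{eq:product} and \eqref{eq:xi},
\[
\Xi_{K,r}(\rho_n)=\frac{M^{K-H}}{(K-H)!}\,U_r(\rho_n)\quad\text{for }K\ge H,\qquad|\Xi_{K,r}|\le\binom KrB^r\nu^{(K)}\le(nB)^r\nu^{(K)}.
\]
Define numbers $d_{r,i}$ and a signed measure $\Theta_3$ by
\[
\sum_{i\ge0}d_{r,i}z^i=e^{-Mz}\sum_{u\ge2mr}\Prob(Z_M>u)\,z^u,\qquad\Theta_3=\sum_{r=1}^n\sum_{K=1}^nd_{r,n-K}\,\Xi_{K,r}.
\]
Multiplying the series by $e^{Mz}$ and using \eqref{eq:U}, we obtain
\[
\Theta_3(\rho_n)=\sum_{r\ge1}U_r(\rho_n)\sum_{i=0}^jd_{r,i}\frac{M^{j-i}}{(j-i)!}=\Prob(Z_M>j)\sum_{r\ge1}U_r(\rho_n).
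\]
Together with \eqref{eq:theta1}, this shows that $\Theta=\Theta_1+\Theta_2-\Theta_3$ satisfies $\Theta(\rho_n)=W(\rho_n)$ for every $\rho_n$.

It remains to check that $\Theta$ is positive. We have
\[
|d_{r,i}|\le e^M\,\Prob(Z_M\ge2mr)\le e^M\frac{M^{2mr}}{(2mr)!}\le e^M\Bigl(\frac{M^{2m}}{(2m)!}\Bigr)^r .
\]
Hence $|\Theta_3|\le e^{2M}\bigl(\sum_{r\ge1}y^r\bigr)\Theta_2$, where
\[
y=\frac{nB\,M^{2m}}{(2m)!}\le n^4\Bigl(\frac{e^3M}{2m}\Bigr)^{2m}\le n^4e^{-2m}\le e^{-56M}.
\]
Therefore $|\Theta_3|\le\Theta_2$, and so $0\le\Theta\le\Theta_1+2\Theta_2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bgs}}

By Theorem~\ref{thm:main}, there is $N_0\ge N_\alpha$ such that $L_n(1/N_0)>n+D$ for all $n\ge N_0$. Take $\varepsilon_0=1/N_0$ and $n_0=N_0$. The statement about a single dataset follows from Proposition~\ref{prop:ratio}(iii). For the converse, apply the upper bound of Theorem~\ref{thm:main} with $\varepsilon_n\to0$ slowly enough, and pad with zero weights.

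\subsection{Proof of Proposition~\ref{prop:overhead}}

Take the exact truncation of Section~\ref{app:main}. Given $\rho_n$, the unnormalized vector $w$ has law $S_{\rho_n}(w)\Theta(\dd w)/W(\rho_n)$, and $K_n$ is at most its length $K$. Since $\Theta\le\Theta_1+2\Theta_2$ and $a_i\le2$, equations \eqref{eq:product} and \eqref{eq:depth} give
\[
\Prob(K-H=u\mid\rho_n)\le2\,\Prob(Z_\Lambda=u)+2\,\Prob(Z_M=u).
\]
Sum over $u\ge t$ and use $\Lambda\le M=(1+2\alpha)\log n$.

\subsection{Proof of Theorem~\ref{thm:ext}}

Set $\sigma=0$ in case (i). Given $\alpha$, the law of the partition in both cases is \citep{pitman}
\[
\frac{\prod_{i=1}^{H-1}(\alpha+i\sigma)}{(\alpha+1)_{n-1}}\prod_{h=1}^H(1-\sigma)_{n_h-1}.
\]

\noindent\emph{Upper bound.} The marginal law of $\rho_n$ is proportional to
\begin{equation}\label{eq:mix}
\prod_h(1-\sigma)_{n_h-1}\int u^{H-1}\,\varpi(\dd u),
\end{equation}
where $\varpi$ is a mixture of Gamma laws with a fixed shape and with rates bounded below by a fixed positive constant. In case (ii), $\varpi$ is the Gamma law with shape $1+\alpha/\sigma$ and rate $1/\sigma$. In case (i), as in \citet{escobar}, the identity
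\[
\frac1{(u+1)_{n-1}}=\frac1{(n-2)!}\int_0^1y^u(1-y)^{n-2}\dd y
\]
gives shape $a_0$ and rates $b_0-\log y\ge b_0$. Replacing each Gamma law by its $n$-point Gauss rule leaves \eqref{eq:mix} unchanged. By (F1), we may thus assume that $\varpi$ is supported in $(0,Cn]$.

Put $\Lambda=Cn\int x^{-1}\dd\tau_{n,1-\sigma}$ and $L=n+D(\Lambda)$. For $u\in(0,Cn]$, let $\mu_u$ be $ux^{-1}\tau_{n,1-\sigma}(\dd x)$ with mass added at $0$ so that $\mu_u[0]=\Lambda$. Then $\mu_u[b]=u(1-\sigma)_{b-1}$ for $1\le b\le n$. Take $(a_i)$ from Lemma~\ref{lem:poisson} with $M=\infty$. By \eqref{eq:product}, the positive measure
\[
\Theta=\int u^{-1}e^{-\Lambda}\sum_{K=1}^La_{L-K}\,\mu_u^{(K)}\,\varpi(\dd u)
\]
has $\Theta(\rho_n)$ equal to \eqref{eq:mix}, so it defines an exact truncation. By Lemma~\ref{lem:recip}, its level is $O(n\log n)$ in case (i) and $O(n^{1+\sigma})$ in case (ii).

\medskip\noindent\emph{Lower bound.} Consider an exact truncation of level $L$. Let $r=\lceil n/2\rceil$ and $s=n-r$. Let $\mathcal A$ be the event that $z_1,\dots,z_r$ are distinct, and let $\mathcal U$ index the atoms that they miss. For $1\le b\le s$, the conditional probability that the next $b$ draws form a single new cluster is
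\begin{equation}\label{eq:unseen}
\E\Bigl[\sum_{k\in\mathcal U}p_k^b\Bigm|\mathcal A\Bigr]=\E\Bigl[\frac{\alpha+r\sigma}{\alpha+r}\,X^{b-1}\Bigr],\qquad X\mid\alpha\sim\mathrm{Beta}(1-\sigma,\alpha+r+\sigma).
\end{equation}
On the right, in case (i), $\alpha$ has its conditional law given $\mathcal A$ in the untruncated model. The formula
\[
\chi(\sin^2\varphi)=1-\Bigl(\frac{\sin((s+1)\varphi)}{(s+1)\sin\varphi}\Bigr)^2
\]
defines a polynomial $\chi$ of degree $s$. It satisfies $\chi(0)=0$, $0\le\chi\le1$ on $[0,1]$, and $\chi\ge1/2$ on $[2/s^2,1]$. By \eqref{eq:unseen},
\[
L\ge\E\Bigl[\sum_{k\in\mathcal U}\chi(p_k)\Bigm|\mathcal A\Bigr]\ge\frac12\,\E\Bigl[\frac{\alpha+r\sigma}{\alpha+r}\cdot\frac{\mathbf 1\{2/s^2\le X\le1/n\}}{X}\Bigr].
\]
If $\alpha=O(n)$, the density of $X$ on $(0,1/n]$ is at least a constant times $n^{1-\sigma}x^{-\sigma}$. Moreover, $\int_{2/s^2}^{1/n}x^{-1-\sigma}\dd x$ is of order $n^{2\sigma}$ for $\sigma>0$, and of order $\log n$ for $\sigma=0$. In case (ii), $(\alpha+r\sigma)/(\alpha+r)\to\sigma$, and the bound follows.

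In case (i), it suffices to find $c,C>0$ with $\Prob(cn\le\alpha\le Cn\mid\mathcal A)\ge1/4$ for large $n$. The conditional density of $\alpha$ is proportional to $u^{a_0+r-1}e^{-b_0u}/(u)_r$. Its logarithmic derivative is
\[
\frac{a_0-1}u-b_0+\sum_{i=0}^{r-1}\frac i{u(u+i)}\ge\frac1u\Bigl(\frac{r(r-1)}{2(u+r)}-1-b_0u\Bigr),
\]
which is positive on $(0,2cn]$ for small $c$ and large $n$. Hence $\Prob(\alpha<cn\mid\mathcal A)\le1/2$. The density is also a $\mathrm{Gamma}(a_0+r,b_0)$ density times a decreasing function, so its mean is at most $(a_0+r)/b_0$. Markov's inequality gives $\Prob(\alpha>Cn\mid\mathcal A)\le1/4$ for large $C$.

\subsection{Proof of Proposition~\ref{prop:standard}}

By Proposition~\ref{prop:ratio}, exactness requires $\psi(\sing)=1$, and $1/16$-accuracy requires $\psi(\sing)\ge1/2$. We may thus assume $L\ge n$. For symmetric Dirichlet weights,
\[
\psi(\sing)=\prod_{i=0}^{n-1}(1-i/L)\le e^{-n(n-1)/(2L)},
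\]
which gives both claims.

For stick-breaking weights, the truncated label of an observation is the minimum of $L$ and its untruncated label. So $\psi(\sing)$ is the DP probability, given $\sing$, that the second largest label is at most $L-1$. Inspect the sticks in order. While $y$ observations remain unassigned, the next stick is empty with probability $\alpha/(\alpha+y)$. Given $\sing$, the numbers $J_y$ of empty sticks met while $y$ observations remain are therefore independent geometric variables, with mean $\alpha/y$ and variance $\alpha/y+\alpha^2/y^2$. The second largest label is $n-1+\sum_{y=2}^nJ_y$, so
\[
\psi(\sing)=\Prob\Bigl(\sum_{y=2}^nJ_y\le L-n\Bigr)<1 .
\]
The sum has mean and variance $\alpha\log n+O(1)$, and Chebyshev's inequality completes the proof.

\end{document}
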